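\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Mcal}{\mathcal{M}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\Dm}{\Delta_{\min}}

\title{A Short Regret Analysis of ESCB}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the regret bound of Combes, Talebi, Proutiere and Lelarge for ESCB, their algorithm for stochastic combinatorial semi-bandits. The proof covers both versions of the algorithm, with the original exploration function. We obtain the concentration inequality behind the indexes by rounding the empirical means towards the true means. We replace the counting argument by the triangle inequality and one integral. The resulting bound is stronger than the original: the leading constant drops from $16$ to $6$, the term $4dm^3\Dm^{-2}$ becomes $3dm\Dm^{-1}+dm$, and the unspecified function of $m$ becomes $421m$.
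\end{abstract}

\section{Introduction}

In a combinatorial bandit problem, an arm is a set of at most $m$ basic actions out of $d$, and its reward is the sum of theirs. With semi-bandit feedback, the learner sees the reward of each basic action that it plays. If these rewards are independent, estimation errors partly cancel along an arm, and a learner can explore less than separate confidence intervals would suggest. The ESCB algorithm of Combes, Talebi, Proutiere and Lelarge \cite{combes} takes advantage of this. Their main result, Theorem~5 of \cite{combes}, bounds its regret after $T$ rounds by
\begin{equation}\label{eq:original}
16d\sqrt m\,\Dm^{-1}f(T)+4dm^3\Dm^{-2}+C'_m ,
\end{equation}
where $f(T)=\log T+4m\log\log T$, $\Dm$ is the smallest gap, and $C'_m$ depends on $m$ alone.

A proof of \eqref{eq:original} meets two difficulties. First, the index of the best arm must rarely fall below its mean, although it depends on $m$ random sample sizes. A union bound over these sizes would require a threshold of order $m\log n$ in round $n$, whereas $f(n)\sim\log n$. Second, the exploration bonus is the square root of a sum, so it does not split among the basic actions. In this paper we resolve both difficulties by elementary arguments. The lower bounds and the adversarial results of \cite{combes} are separate from \eqref{eq:original}, and we do not treat them.

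\section{Contribution and Related Work}

{\bf Contribution.} (a) We prove the required deviation bound for a sum of empirical KL divergences (Theorem~\ref{thm:indexes}). Each empirical mean is rounded to one of at most $8\log^2 n$ fixed points. By convexity, rounding loses little of the log-likelihood ratio, and a likelihood ratio has mean one under any policy. We never need to distinguish cases according to the sample sizes.

(b) We prove a stronger form of \eqref{eq:original} (Theorem~\ref{thm:regret}). A single inequality charges the gap of the selected arm to its basic actions, and handles bonuses and estimation errors together. Each charge depends only on the basic action and its past observations, so the charges can be summed without sorting arms by their gaps. A small change in this inequality turns $\sqrt m$ into $1+\frac12\log m$ (Theorem~\ref{thm:log}).

\medskip\noindent
{\bf Related work.} The proof in \cite{combes} imports its deviation bound from Magureanu et al.\ \cite{magureanu}, who use peeling and stochastic ordering. It controls the estimation errors of the selected arm through a separate event and a second imported lemma. Following Kveton et al.\ \cite{kveton}, it then classifies rounds by their number of undersampled actions, and sums over the ordered gaps. Degenne and Perchet \cite{degenne} use a longer sequence of events to replace $\sqrt m$ by $\log^2m$; see also \cite{cuvelier}. Their deviation bound combines peeling with a Gaussian mixture, and concerns a regularized version of the second ESCB index.

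The simplest earlier counting argument that we know is the reverse amortization of Wang and Chen \cite{wang}. Liu et al.\ \cite{liu} extend it to square-root bonuses, by a charge defined separately on several ranges of the sample size, and point out that this gives a factor $\log m$ for ESCB. The order of the leading term in Theorem~\ref{thm:log} is therefore theirs. We take from \cite{wang} the idea of using half of the gap to absorb small terms, which is also known as clipping \cite{simchowitz}.

Summing likelihood ratios over alternatives is the method of mixtures \cite{robbins}. Kaufmann and Koolen \cite{kaufmann} multiply one mixture per arm to control sums of KL divergences. Their hierarchical priors give bounds for general exponential families, uniformly in time, which is more than ESCB needs. Comparing the best alternative with a slightly shrunk one is familiar from betting proofs of the law of the iterated logarithm \cite{orabonajun,orabona}. What we add is the finite grid in (a), which exploits the spacing of Bernoulli empirical means, and the joint clipping by the triangle inequality in (b). Table~\ref{tab} compares the proofs.

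\begin{table}[ht]
\centering\footnotesize
\begin{tabular}{|p{2.3cm}|p{3.3cm}|p{2.3cm}|p{4.6cm}|}
\hline
{\bf Analysis} & {\bf Deviation bound} & {\bf Estimation errors} & {\bf Sum of the bonuses}\\ \hline
\cite{combes} & peeling and stochastic ordering \cite{magureanu} & separate event & two classes of rounds, ordered gaps\\ \hline
\cite{degenne} (modified index) & peeling and Gaussian mixture & separate event & geometric sequence of events\\ \hline
\cite{combes} with the counting of \cite{liu} & as in \cite{combes} & as in \cite{combes} & amortization, with cases on the sample size\\ \hline
This paper & rounding and Markov's inequality & \multicolumn{2}{l|}{one clipping inequality for both}\\ \hline
\end{tabular}
\caption{Ingredients of the regret analyses of ESCB.}
\label{tab}
\end{table}

\section{Models and Objectives}

Let $\Mcal\subset\{0,1\}^d$ be the set of arms. We view an arm $M$ also as a subset of $[d]=\{1,\dots,d\}$, and assume only that $|M|\le m$. The rewards $X_i(n)$, for $i\in[d]$ and $n\ge1$, are independent, and $X_i(n)$ is Bernoulli with unknown mean $\theta_i\in[0,1]$. In round $n$, a policy $\pi$ chooses $M(n)\in\Mcal$ from its past observations, possibly at random, and then sees $X_i(n)$ for $i\in M(n)$.

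Fix an arm $M^\star$ maximizing $M^\top\theta$; it need not be unique. Write $\mu^\star=M^{\star\top}\theta$ and $\Delta_M=\mu^\star-M^\top\theta\in[0,m]$. We assume that some gap $\Delta_M$ is positive, and let $\Dm$ be the smallest positive gap. The quantity to be bounded is the regret
\[
R^\pi(T)=\EE\sum_{n=1}^T\Delta_{M(n)} .
\]

Let $\kl(p,q)=p\log\frac pq+(1-p)\log\frac{1-p}{1-q}$, with the usual values at the boundary. This function is convex in $q$ and vanishes at $q=p$. We use two textbook inequalities (see e.g.\ \cite{book}). Pinsker's inequality states that $\kl(p,q)\ge2(p-q)^2$. Hoeffding's inequality states that an average of $t$ independent $[0,1]$-valued variables exceeds its expectation by more than $x>0$ with probability at most $e^{-2tx^2}$.

\section{Stochastic Combinatorial Bandits under Semi-bandit Feedback}

\subsection{Indexes}

Let $t_i(n)$ be the number of observations of basic action $i$ made before round $n$. Let $\hat\theta_i(n)$ be their average, or $0$ if there are none. Put $f(n)=\log n+4m\log\log n$ for $n\ge3$. This formula is undefined at $n=1$ and negative at $n=2$, so we set $f(1)=f(2)=0$, also in \eqref{eq:original}. The arms played in these two rounds have no bearing on our proof. With the convention $0\cdot\infty=0$, define
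\[
D_M(n,q)=\sum_{i\in M}t_i(n)\,\kl(\hat\theta_i(n),q_i).
\]
The two indexes of \cite{combes} are
\begin{align*}
b_M(n)&=\max\{M^\top q:\ q\in[0,1]^d,\ D_M(n,q)\le f(n)\},\\
c_M(n)&=M^\top\hat\theta(n)+\Big(\sum_{i\in M}\frac{f(n)}{2t_i(n)}\Big)^{1/2},
\end{align*}
where $c_M(n)=\infty$ if $t_i(n)=0$ for some $i\in M$. Note that $b_M(n)\ge M^\top\theta$ whenever $D_M(n,\theta)\le f(n)$.

\begin{theorem}\label{thm:indexes}
Under any policy, for every $M\in\Mcal$ and $n\ge3$:
\begin{itemize}
\item[(i)] $b_M(n)\le c_M(n)$;
\item[(ii)] $\displaystyle \PP[D_M(n,\theta)>f(n)]\le\frac en\Big(\frac6{\log n}\Big)^{2m}$.
\end{itemize}
\end{theorem}

Statement (i) and its short proof come from \cite{combes}; we include the argument for completeness. Statement (ii) takes the place of the inequality imported there. Since $\log 404>6$, its right-hand side is at most $36e/(n\log^2n)$ for $n>404$. The following bound thus holds for every $m$.

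\begin{corollary}\label{cor:sum}
$\displaystyle\sum_{n>404}\PP[D_{M^\star}(n,\theta)>f(n)]\le\int_{404}^\infty\frac{36e\,\mathrm dx}{x\log^2x}\le 6e<17$.
\end{corollary}

\subsection{The ESCB Algorithm}

In round $n$, ESCB plays an arm $M(n)$ maximizing $\xi_M(n)$ over $\Mcal$, with ties broken arbitrarily. The version ESCB-1 uses $\xi=b$, and ESCB-2 uses $\xi=c$.

\begin{theorem}\label{thm:regret}
If $\pi$ is ESCB-1 or ESCB-2, then for every $T\ge1$,
\[
R^\pi(T)\le\frac{6d\sqrt m\,f(T)}{\Dm}+\frac{3dm}{\Dm}+dm+421m .
\]
In particular, $R^\pi(T)$ is at most \eqref{eq:original} with $C'_m=421m$.
\end{theorem}

The last assertion holds because $\Dm\le m$, so that both $dm\Dm^{-1}$ and $dm$ are at most $dm^3\Dm^{-2}$. The whole proof of \eqref{eq:original} consists of Corollary~\ref{cor:sum}, this remark, and Sections~\ref{sec:p1} and~\ref{sec:p2}. The next result is not needed for it, but shows that the same method reaches the sharper order of \cite{liu}.

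\begin{theorem}\label{thm:log}
If $\pi$ is ESCB-1 or ESCB-2, then for every $T\ge1$,
\[
R^\pi(T)\le\frac{(6+3\log m)\,d\,f(T)}{\Dm}+\frac{3dm}{\Dm}+dm+421m .
\]
\end{theorem}

\section{Conclusion}

The regret bound of ESCB follows from two deterministic inequalities, one for rounding and one for clipping, together with the inequalities of Markov and Hoeffding. All constants are explicit, and the terms that do not involve $T$ are linear in $m$. The rounding step uses the fact that Bernoulli empirical means are fractions, so other reward distributions would need a different treatment of the points closest to $\theta_i$.

\appendix
\begin{center}\textbf{\Large Supplementary Materials and Proofs}\end{center}

\section{Regret Analysis of ESCB}

\subsection{Proof of Theorem \ref{thm:indexes}}\label{sec:p1}

Fix $n$ and $M$, and abbreviate $t_i=t_i(n)$, $\hat\theta_i=\hat\theta_i(n)$ and $D(q)=D_M(n,q)$.

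\medskip\noindent\underline{\textbf{First statement:}}
We may assume $t_i\ge1$ for all $i\in M$, since otherwise $c_M(n)=\infty$. If $D(q)\le f(n)$, the Cauchy--Schwarz and Pinsker inequalities give
\[
\sum_{i\in M}(q_i-\hat\theta_i)\le\Big(\sum_{i\in M}2t_i(q_i-\hat\theta_i)^2\Big)^{1/2}\Big(\sum_{i\in M}\frac1{2t_i}\Big)^{1/2}\le\Big(\sum_{i\in M}\frac{f(n)}{2t_i}\Big)^{1/2}.
\]

\medskip\noindent\underline{\textbf{Second statement:}}
A coordinate with $\theta_i\in\{0,1\}$ almost surely contributes $0$ to $D(\theta)$, so we delete such coordinates from $M$. Put $\ell=\log n\ge1$, $\rho=e^{-1/\ell}$ and $J=\lceil2\ell^2\rceil$, so that $\rho^J\le n^{-2}$.

\emph{Rounding.} Each $\hat\theta_i$ lies in the set $F$ of fractions in $[0,1]$ with denominator less than $n$. Define the deterministic grid
\[
Q_i=\{p\in F:|p-\theta_i|\le n^{-2}\}\ \cup\ \big(\{\theta_i\pm\rho^j:1\le j\le J\}\cap[0,1]\big).
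\]
Distinct elements of $F$ differ by more than $n^{-2}$. The first set therefore has at most two elements, and $|Q_i|\le2+2J\le8\ell^2$.

Some $\hat q_i\in Q_i$ has the form $\hat q_i=\alpha_i\hat\theta_i+(1-\alpha_i)\theta_i$ with $\alpha_i\in[\rho,1]$. Indeed, if $|\hat\theta_i-\theta_i|\le n^{-2}$, take $\alpha_i=1$. Otherwise $\rho^j\le|\hat\theta_i-\theta_i|\le\rho^{j-1}$ for some $1\le j\le J$, and we take $\alpha_i=\rho^j/|\hat\theta_i-\theta_i|$. Convexity gives $\kl(\hat\theta_i,\hat q_i)\le(1-\alpha_i)\kl(\hat\theta_i,\theta_i)$. Hence the random point $\hat q$ of $Q=\prod_{i\in M}Q_i$ satisfies
\begin{equation}\label{eq:round}
D(\theta)-D(\hat q)\ge\rho D(\theta).
\end{equation}

\emph{Markov's inequality.} For a fixed $q\in Q$, consider the likelihood ratio
\[
L_q=\prod_{s<n}\ \prod_{i\in M\cap M(s)}\Big(X_i(s)\frac{q_i}{\theta_i}+(1-X_i(s))\frac{1-q_i}{1-\theta_i}\Big)=e^{D(\theta)-D(q)} .
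\]
The equality holds because action $i$ has produced $t_i\hat\theta_i$ ones and $t_i(1-\hat\theta_i)$ zeros. Given the past and $M(s)$, the factors of round $s$ are independent with mean one, so $\EE L_q=1$. By \eqref{eq:round}, $e^{\rho D(\theta)}\le\sum_{q\in Q}L_q$, and thus
\[
\PP[D(\theta)>f(n)]\le|Q|\,e^{-\rho f(n)}\le(8\ell^2)^me^{-\rho f(n)} .
\]
Since $\rho\ge1-1/\ell$ and $(\log\ell)/\ell\le1/e$, we have $\rho f(n)\ge f(n)-1-4m/e$. Also $e^{-f(n)}=n^{-1}\ell^{-4m}$. The probability is therefore at most $(e/n)(8e^{4/e}/\ell^2)^m$, and $8e^{4/e}<36$. \hfill$\Box$

\subsection{Proof of Theorem \ref{thm:regret}}\label{sec:p2}

We may draw in advance an infinite i.i.d.\ sequence of rewards for each basic action, independently across actions, and reveal its next term whenever the action is played. This leaves the law of the history unchanged. For $t\ge1$, let $Z_{i,t}$ be the average of the first $t$ terms for action $i$, minus $\theta_i$. Let $w_t=\sqrt{f(T)/(2t)}$, and write $x^+=\max(x,0)$.

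\medskip\noindent\underline{\textbf{Step 1: optimism.}}
Discard the first $404$ rounds, the later rounds with $D_{M^\star}(n,\theta)>f(n)$, and the rounds in which some basic action is played for the first time. By Corollary~\ref{cor:sum}, their expected cost is at most $m(404+17+d)$. Discard also the rounds with $\Delta_{M(n)}=0$, which cost nothing.

In each remaining round $n\le T$, Theorem~\ref{thm:indexes}(i) gives, for either version of ESCB,
\[
\mu^\star\le b_{M^\star}(n)\le\xi_{M^\star}(n)\le\xi_{M(n)}(n)\le c_{M(n)}(n).
\]
Subtracting $M(n)^\top\theta$ and using $f(n)\le f(T)$, we get
\begin{equation}\label{eq:opt}
\Delta_{M(n)}\le\sum_{i\in M(n)}Z_{i,t_i(n)}+\Big(\sum_{i\in M(n)}w_{t_i(n)}^2\Big)^{1/2}.
\end{equation}

\medskip\noindent\underline{\textbf{Step 2: clipping.}}
Let $u=\Dm/(3m)$ and $v=\Dm/(6\sqrt m)$. If $z$ is a nonnegative vector with at most $m$ coordinates, then $z_i\le v+(z_i-v)^+$, and the triangle inequality gives
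\begin{equation}\label{eq:clip}
\|z\|_2\le\sqrt m\,v+\sum_i(z_i-v)^+ .
\end{equation}
Apply this to the second term of \eqref{eq:opt}, and apply $Z\le u+(Z-u)^+$ to each summand of the first. The constants add up to at most $mu+\sqrt m\,v=\Dm/2\le\Delta_{M(n)}/2$. Moving them to the left, we obtain
\begin{equation}\label{eq:charge}
\Delta_{M(n)}\le2\sum_{i\in M(n)}\Big[(Z_{i,t_i(n)}-u)^++(w_{t_i(n)}-v)^+\Big].
\end{equation}

\medskip\noindent\underline{\textbf{Step 3: summation.}}
Playing $i$ increases its counter, so each pair $(i,t)$ appears in \eqref{eq:charge} in at most one round. The expected cost of the remaining rounds is thus at most
\[
2\sum_{i=1}^d\sum_{t\ge1}\Big[\EE(Z_{i,t}-u)^++(w_t-v)^+\Big]
=2\sum_{i=1}^d\Big[\int_u^\infty\sum_{t\ge1}\PP[Z_{i,t}>x]\,\mathrm dx+\int_v^\infty\#\{t:w_t>x\}\,\mathrm dx\Big].
\]
By Hoeffding's inequality and the definition of $w_t$,
\begin{equation}\label{eq:tails}
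\sum_{t\ge1}\PP[Z_{i,t}>x]\le\sum_{t\ge1}e^{-2tx^2}\le\frac1{2x^2},\qquad\#\{t:w_t>x\}\le\frac{f(T)}{2x^2}.
\end{equation}
That cost is therefore at most
\[
\frac du+\frac{d\,f(T)}v=\frac{3dm}{\Dm}+\frac{6d\sqrt m\,f(T)}{\Dm}.
\]
Adding $m(421+d)$ for the discarded rounds proves the theorem. \hfill$\Box$

\subsection{Proof of Theorem \ref{thm:log}}

Only \eqref{eq:clip} needs to change. Let $a=\sqrt m\,v=\Dm/6$, so that $a\ge v$. For $w\ge0$, define
\[
\varphi(w)=\int_v^\infty\mathbf 1\{w>x\}\min(1,x/a)\,\mathrm dx=\frac{(\min(w,a)^2-v^2)^+}{2a}+(w-a)^+ .
\]
This is a continuous counterpart of the charge used in \cite{liu}. For $z$ as in \eqref{eq:clip}, put $y_i=\min(z_i,a)$. Since $mv^2=a^2$, we have $\|y\|_2^2\le a^2+\sum_i(y_i^2-v^2)^+$, and so
\[
\|z\|_2\le\|y\|_2+\sum_i(z_i-a)^+\le\frac a2+\frac{\|y\|_2^2}{2a}+\sum_i(z_i-a)^+\le\sqrt m\,v+\sum_i\varphi(z_i).
\]
Steps 2 and 3 thus remain valid with $\varphi(w_t)$ in place of $(w_t-v)^+$. By \eqref{eq:tails}, the bonuses now contribute at most
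\[
2d\sum_{t\ge1}\varphi(w_t)\le d\,f(T)\int_v^\infty\frac{\min(1,x/a)}{x^2}\,\mathrm dx=\frac{d\,f(T)}a\Big(1+\log\frac av\Big)=\frac{(6+3\log m)\,d\,f(T)}{\Dm}.
\]
The other terms are unchanged. \hfill$\Box$

\end{document}
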